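# Understanding Cost Transferability in Inverse Constrained Reinforcement Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost inferred from demonstrations is most useful when it still explains the expert after the environment changes. Yue et al. (2025, Theorem 5.7) bound the loss under such a change by a principal angle between transition laws, using imported estimates from convex duality. This raises a question: *Can the guarantee be read off the Bellman equation directly?* We show that it can, after a necessary correction. The printed statement is false for a problem with two states and two actions, because it measures the cost error by the wrong distance. We correct that distance and require the target expert to stay in the feasible region, as it does under a hard constraint. We then prove the bound with its original constants, and with a factor $(1-\gamma)\mu_{\min}$ to spare. The proof applies Taylor's formula, Jensen's inequality and Hoeffding's lemma to the log-ratio of two optimal policies.

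## 1 Introduction

Safe decision-making depends on constraints that are often easier to demonstrate than to specify. Inverse Constrained Reinforcement Learning (ICRL) recovers them as a cost function, while Inverse Reward Correction (IRC) absorbs them into the reward. Yue et al. (2025), cited below as [Y], compare the two approaches. Statements and numbering from [Y] refer to its review version.

**Cross-environment Transferability.** The analysis in [Y] culminates in Theorem 5.7, which we take as its main theorem. It asserts that a cost explaining the expert under one transition law nearly explains the expert under a nearby law. Most of the work lies in results quoted from Schlaginhaufen & Kamgarpour (2024), so a simpler proof must replace those results too.

**Training Efficiency.** The other quantitative contribution of [Y] is Theorem 4.2, a sample bound for IRC whose proof is delegated to Metelli et al. (2021). We treat it briefly for completeness.

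**Contributions.**

- We show that [Y, Theorem 5.7] cannot be proved as printed. One example refutes its distance, and another shows that a condition on the target expert is needed (Proposition 4.1).
- We prove the corrected theorem, with a smaller bound, from two elementary lemmas (Theorem 4.4). Appendix A.1 contains the whole proof.
- We derive the IRC sample bound directly for each correction fixed in advance, and show that its Hausdorff-distance reading fails (Section 5).

## 2 Related Work

**Transferability in Inverse Reinforcement Learning.** Potential shaping preserves optimal policies (Ng et al., 1999), and a soft-optimal policy determines the reward up to shaping (Cao et al., 2021). The closest work is Schlaginhaufen & Kamgarpour (2024, Lemma 3.6 and Theorem 3.11). They bound the reward error in the source, change subspaces through a principal angle, and bound the gap in the target. We keep this outline, which is theirs. Their estimates use Bregman divergences on occupancy measures, strong convexity, locally Lipschitz gradients, and the duality between these properties. Their route covers other regularizers as well. For Shannon entropy, the case in [Y], none of these tools is needed.

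More recently, Villin et al. (2026) obtain finite-horizon transfer bounds from Hessians and pseudo-self-concordance, building on Schlaginhaufen & Kamgarpour (2026). Hao et al. (2026) combine softmax sensitivity with a performance-difference identity and concentrability. These works prove statistical guarantees in different settings.

**Entropy-Regularized Control.** Our ingredients have well-known precedents. Lemma 4.2 collects the soft Bellman equation (Geist et al., 2019) and the expression of suboptimality as a relative entropy (Mei et al., 2020, Lemma 26). Neu & Gómez (2017) bound the relative entropy between optimal policies by a Hoeffding-type estimate. The convexity step in Lemma 4.3 is the exponential-moment counterpart of an inequality for occupancy measures in Moulin & Neu (2023, Lemma A.1). We prove everything we use from these works.

## 3 Preliminaries and Problem Formulation

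**Notation.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with sizes $S$ and $A\ge2$. (With one action, every gap below is zero.) The initial distribution is $\mu_0$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. For a transition law $P$ and $v\in\mathbb R^{\mathcal S}$, set

$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad (\Phi_Pv)(s,a)=v(s)-\gamma(Pv)(s,a).$$

The shaping subspace is $\mathcal U_P=\operatorname{im}\Phi_P$. A normalized occupancy measure $\mu$ has state marginal $\mu(s)$ and policy $\pi^\mu$. Its Bellman flow constraints read

$$\langle\mu,\Phi_Pv\rangle=(1-\gamma)\langle\mu_0,v\rangle\quad\text{for all }v.\tag{1}$$

**Regularized Constrained Reinforcement Learning.** Let $P$ and $P'$ be the source and target laws. Fix the target reward $r'$, the true cost $c^E\ge0$, and the inferred cost $\hat c$. Let $\lambda\ge0$ be the target Lagrange multiplier, written $(\lambda')^*$ in [Y]. Put

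$$q=r'-\lambda c^E,\qquad \hat q=r'-\lambda\hat c,\qquad x=\hat q-q=\lambda(c^E-\hat c).$$

Following [Y, Eq. (6)], the objective for a penalized reward $f$ is $J(f,\mu)=\langle\mu,f-\alpha\log\pi^\mu\rangle$, with $\alpha>0$. The expert $\mu_P$ maximizes $J(q,\cdot)$ over the occupancy measures of $P$.

**Definition 3.1.** (*Transferability* [Y, Definition 5.5]). The gap under $P$ is
$$\ell_P=\max_\mu J(\hat q,\mu)-J(\hat q,\mu_P),$$
where $\mu$ ranges over the occupancy measures of $P$. The cost $\hat c$ is $\varepsilon$-transferable to $P'$ if $\ell_{P'}\le\varepsilon$.

**Assumption 3.2.** (*Exploration* [Y, Assumption 5.4]). Let $\mathcal F$ be the set of states having an action of zero true cost. Every occupancy measure satisfies $\mu(s)\ge\mu_{\min}>0$ for $s\in\mathcal F$.

**Standard Facts.** Let $\theta$ be the largest principal angle between $\mathcal U_P$ and $\mathcal U_{P'}$, and let $\Pi'$ be the orthogonal projection onto $\mathcal U_{P'}$. Equivalently, $\cos\theta$ is the minimum of $\|\Pi'u\|_2$ over unit vectors $u\in\mathcal U_P$ (Björck & Golub, 1973). Pythagoras' theorem gives

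$$\|u-\Pi'u\|_2\le\|u\|_2\sin\theta\qquad(u\in\mathcal U_P).\tag{2}$$

We also use Hoeffding's lemma (Hoeffding, 1963): if $|X|\le m$ almost surely, then $\log\mathbb Ee^X\le\mathbb EX+m^2/2$.

**The Statement Under Study.** The constants in [Y, Proposition B.26] are

$$\eta=\frac{\alpha\mu_{\min}}{H^2},\qquad \sigma_{\mathcal R}=\frac{\mu_{\min}\left(1-\frac{\alpha}{2D}\right)e^{-2RH/\alpha}}{D\,S\,A^{2+H}}.$$

Here $R$ is a sup-norm bound on a class of penalized rewards containing $q$ and $\hat q$, and $D>\alpha/2$ is its Euclidean diameter. For $\varepsilon_1\ge0$, define

$$\varepsilon(d)=\frac2\eta\max\left\{\frac{d^2\sin^2\theta}{2},\ \frac{2\varepsilon_1}{\sigma_{\mathcal R}}\right\}.\tag{3}$$

Theorem 5.7 of [Y] claims that Assumption 3.2 and $\ell_P\le\varepsilon_1$ imply $\ell_{P'}\le\varepsilon(d_1)$. Its distance $d_1$ is the Euclidean distance from $c^E-\hat c$ to $\mathcal U_{P'}$.

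## 4 Cross-Environment Transferability: A Direct Study of Optimality

### 4.1 Identifying the Necessary Corrections

Suppose the cost error is a fixed shaping function for the source law. Then the source gap vanishes, and $d_1$ is at most of order $\sin\theta$. The printed bound multiplies $d_1$ by $\sin\theta$ again, so it counts the angle twice.

**Proposition 4.1.** (*Counterexamples*). *There are two families of instances with $S=A=2$ and $\lambda=1$, indexed by $t\in(0,1]$. In both, Assumption 3.2 holds for $P$ and $P'$, and $\ell_P=\varepsilon_1=0$.*

*(i) In the first, $\mathcal F=\mathcal S$ and both experts incur zero true cost, but*
$$\ell_{P'}=\log\cosh(t/4),\qquad \varepsilon(d_1)\le t^4.$$

*(ii) In the second, the target expert leaves $\mathcal F$ and $\|c^E-\hat c\|_2=1$, while*
$$\ell_{P'}\ge\tfrac t4\log\cosh\tfrac12,\qquad \varepsilon(d)\le2d^2t^2\quad\text{for every }d.$$

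At $t=0.1$, the gap in (i) exceeds $3\cdot10^{-4}$ and the claimed bound is at most $10^{-4}$. Their ratio diverges as $t\to0$, so no constant factor repairs the claim. The error enters at [Y, Eq. (51)], which substitutes a quotient norm for a full norm and also drops $\lambda$.

Part (ii) exposes a separate issue. Assumption 3.2 gives no information outside $\mathcal F$. If the target expert goes there, no bounded choice of $d$ saves (3).

### 4.2 Bounding the Gap Through the Log-Policy Ratio

The next two lemmas hold for every transition law and need no exploration assumption. Put $p_{\min}=e^{-2RH/\alpha}/A$.

**Lemma 4.2.** (*Log-policy ratio*). *Under $P$, there are optimal policies $\pi$ for $q$ and $\hat\pi$ for $\hat q$ whose entries are all at least $p_{\min}$. The expert $\mu_P$ is the occupancy measure of $\pi$. The function $z=\alpha\log(\hat\pi/\pi)$ satisfies*
$$z\in x+\mathcal U_P,\qquad \ell_P=-\langle\mu_P,z\rangle.$$

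Thus $z$ is an explicit representative of the cost error modulo shaping. Because $\hat\pi$ is a policy,

$$\sum_a\pi(a|s)\,e^{z(s,a)/\alpha}=1\quad\text{for every }s.\tag{4}$$

Both estimates previously obtained by duality follow from this identity.

**Lemma 4.3.** (*Two-sided bound*). *For every $y\in x+\mathcal U_P$,*
$$\frac{p_{\min}}{2\alpha}\sum_{s,a}\mu_P(s)\,z(s,a)^2\ \le\ \ell_P\ \le\ \frac H{2\alpha}\max_{(s,a):\,\mu_P(s)>0}y(s,a)^2 .$$

Write $\|\cdot\|_{\mathcal F}$ for the Euclidean norm of the restriction to $\mathcal F\times\mathcal A$. Let $u$ be any minimizer of $\|x-u\|_{\mathcal F}$ over $\mathcal U_P$. Intuitively, $u$ is the shaping part of the cost error, which the source cannot detect. Its size replaces $d_1$.

**Theorem 4.4.** (*Corrected transferability*). *Suppose that Assumption 3.2 holds for $P$, that the target expert visits only states in $\mathcal F$, and that $\ell_P\le\varepsilon_1$. For every $d\ge\|u\|_2$,*

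$$\ell_{P'}\ \le\ \frac H{2\alpha}\left(d\sin\theta+\sqrt{\frac{2\alpha\varepsilon_1}{\mu_{\min}p_{\min}}}\right)^2\ \le\ (1-\gamma)\mu_{\min}\,\varepsilon(d).\tag{5}$$

*In particular, $\hat c$ is $\varepsilon(d)$-transferable to $P'$. If $\mathcal F=\mathcal S$, the condition on the target expert is automatic, and one may take $d=\lambda\|c^E-\hat c\|_2$.*

**Discussion.** The condition on the target expert also holds whenever that expert obeys the hard constraint $\langle\mu_{P'},c^E\rangle=0$. Hard constraints are the setting announced in [Y, Section 5.2]. The estimates imported there assume coverage of all states, whereas our upper bound involves only the states that are visited.

The order of (5) in the angle is optimal. In Proposition 4.1(i) we have $\|u\|_2=\sqrt2$, the first bound in (5) is at most $t^2/2$, and the gap is asymptotic to $t^2/32$.

Finally, the printed claim does hold for sufficiently large angles. Apply Lemma 4.3 under $P'$ with $y=x-\Pi'x$. This gives $\ell_{P'}\le H\lambda^2d_1^2/(2\alpha)$, which is at most $\varepsilon(d_1)$ whenever $\sin^2\theta\ge\lambda^2\mu_{\min}/(2H)$.

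## 5 Training Efficiency: A Direct Study of Sample Complexity

This section is unregularized and independent of Section 4. Let $\gamma>0$, and let $r\in[0,R_{\max}]^{\mathcal S\times\mathcal A}$ be the known reward. A correction $\Delta r$ is *feasible* for $(P,\pi^E)$ if the expert policy $\pi^E$ is optimal in every state for $r+\Delta r$.

The sampler of [Y, Algorithm 1] draws $N$ next states from each pair, queries the expert in each state, and forms empirical estimates $(\hat P,\hat\pi^E)$. For $\delta\in(0,1)$, it stops with reported accuracy

$$\varepsilon_K=2\gamma R_{\max}H^2\sqrt{2L/N},\qquad L=\log(12SAN^2/\delta).\tag{6}$$

Its stopping rule depends only on counts, so $N$ is deterministic. As in [Y, Lemma B.15], we consider corrections for which the optimal value $V$ of $r+\Delta r$ satisfies $\|V\|_\infty\le2R_{\max}H$.

**Proposition 5.1.** (*Sample complexity of IRC*). *The sampler uses*
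$$SAN=\tilde{\mathcal O}\left(\frac{\gamma^2R_{\max}^2SA}{(1-\gamma)^4\varepsilon_K^2}\right)$$
*samples. For each such feasible $\Delta r$ fixed in advance, with probability at least $1-\delta$, some correction feasible for $(\hat P,\hat\pi^E)$ lies within $(1-\gamma)\varepsilon_K$ of $\Delta r$ in sup norm.*

**Discussion.** The stronger Hausdorff bound in [Y, Eq. (3)] fails in general. Take one state and two actions, and let the expert play the second with probability $p>0$. Every feasible corrected reward is then constant. As $p\to0$ with $N$ fixed, the second action goes unobserved with probability tending to one. In that event $(R_{\max},0)$ is empirically feasible, at distance at least $R_{\max}/2$ from every constant. Metelli et al. (2023) also prove a lower bound quadratic in $S$ for the finite-horizon Hausdorff problem.

## 6 Conclusion

**Summary.** The transferability theorem of [Y] is false as printed. Its corrected form holds with the same constants and follows from the normalization identity (4) and one projection.

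**Limitations and Future Work.** The argument is specific to Shannon entropy and a finite multiplier. Like $1/\sigma_{\mathcal R}$, our coefficient of $\varepsilon_1$ is exponential in $RH/\alpha$. It would be useful to determine when this dependence can be avoided.

## References

Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27, 1973.

H. Cao, S. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In *ICML*, 2019.

G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

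J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. In *ICML*, 2021.

A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. In *ICML*, 2023.

A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. In *ICML*, 2023.

G. Neu and V. Gómez. Fast rates for online learning in linearly solvable Markov decision processes. arXiv:1702.06341, 2017.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. In *NeurIPS*, 2024.

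A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

[Y] B. Yue, S. Wang, A. Gaurav, J. Li, P. Poupart, and G. Liu. Understanding constraint inference in safety-critical inverse reinforcement learning. In *ICLR*, 2025.

## A Proofs

### A.1 Theoretical Results on Transferability

**Proof of Lemma 4.2.** For $f\in\{q,\hat q\}$, define
$$(TV)(s)=\alpha\log\sum_a e^{(f+\gamma PV)(s,a)/\alpha}.$$
This map is monotone, and $T(V+k)=TV+\gamma k$ for constants $k$. It is therefore a sup-norm contraction. Its fixed point $V_f$ makes $\pi_f=e^{(f-\Phi_PV_f)/\alpha}$ a policy.

The fixed-point equation gives
$$\max V_f-\min V_f\le2R+\gamma(\max V_f-\min V_f).$$
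So $V_f$ varies by at most $2RH$, and $f+\gamma PV_f$ varies by at most $2R+2\gamma RH=2RH$. Since the likeliest action in a state has probability at least $1/A$, we get $\pi_f\ge p_{\min}$.

Substituting $f=\Phi_PV_f+\alpha\log\pi_f$ into $J$ and using (1),

$$J(f,\mu)=(1-\gamma)\langle\mu_0,V_f\rangle-\alpha\sum_s\mu(s)\,\mathrm{KL}\big(\pi^\mu(\cdot|s)\,\|\,\pi_f(\cdot|s)\big).\tag{7}$$

This is maximal exactly when $\pi^\mu=\pi_f$ on the visited states, that is, when $\mu$ is the occupancy measure of $\pi_f$. Set $\pi=\pi_q$ and $\hat\pi=\pi_{\hat q}$. Then $z=x-\Phi_P(V_{\hat q}-V_q)$. Taking $f=\hat q$ and $\mu=\mu_P$ in (7) gives $\ell_P=-\langle\mu_P,z\rangle$. ∎

**Proof of Lemma 4.3.** Write $\mu=\mu_P$.

*Lower bound.* Put $\tau=z/\alpha$. By (4) and Taylor's formula,
$$\ell_P=\alpha\langle\mu,e^\tau-1-\tau\rangle\ge\frac\alpha2\big\langle\mu,\min\{1,e^\tau\}\,\tau^2\big\rangle .$$
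The claim follows because $\mu(s,a)=\mu(s)\pi(a|s)$ and $\pi\min\{1,e^\tau\}=\min\{\pi,\hat\pi\}\ge p_{\min}$.

*Upper bound.* Since $y-z\in\mathcal U_P$, we can write $z=y-\alpha\Phi_Pv$. By (4) and convexity of the exponential,
$$e^{v(s)}=\sum_a\pi(a|s)\,e^{(y/\alpha+\gamma Pv)(s,a)}\le\sum_a\pi(a|s)\Big[(1-\gamma)e^{Hy/\alpha}+\gamma P(e^v)\Big](s,a).$$
Average over $s$ with weights $\mu(s)$ and apply (1) to the function $e^v$. This yields $\langle\mu_0,e^v\rangle\le\langle\mu,e^{Hy/\alpha}\rangle$. By (1) and Jensen's inequality $\langle\mu_0,v\rangle\le\log\langle\mu_0,e^v\rangle$,
$$\ell_P=\frac\alpha H\langle\mu_0,v\rangle-\langle\mu,y\rangle\le\frac\alpha H\log\langle\mu,e^{Hy/\alpha}\rangle-\langle\mu,y\rangle .$$
Hoeffding's lemma for $X=Hy/\alpha$ under $\mu$ gives the stated bound. ∎

**Proof of Theorem 4.4.** Let $z$ be the log-policy ratio in the source, and put $\rho=\sqrt{2\alpha\varepsilon_1/(\mu_{\min}p_{\min})}$. Since $x-z\in\mathcal U_P$, the choice of $u$ and the lower bound of Lemma 4.3 give
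$$\|x-u\|_{\mathcal F}\le\|z\|_{\mathcal F}\le\rho.$$
Now take
$$y=(x-u)+(u-\Pi'u)\in x+\mathcal U_{P'}.$$
By (2), $|y|\le\rho+d\sin\theta$ on $\mathcal F\times\mathcal A$, and this set contains the support of $\mu_{P'}$. The upper bound of Lemma 4.3 under $P'$ is then the first inequality in (5).

It remains to compare constants. Put $M=\max\{d\sin\theta,\,2\sqrt{\varepsilon_1/\sigma_{\mathcal R}}\}$, so that $\varepsilon(d)=M^2/\eta$. The inequality $(D-\alpha)^2\ge0$ gives $(1-\frac\alpha{2D})/D\le1/(2\alpha)$. Together with $SA^{1+H}\ge4$, this gives $\sigma_{\mathcal R}\le\mu_{\min}p_{\min}/(8\alpha)$, and hence $\rho\le M/4$. Therefore
$$\frac H{2\alpha}(d\sin\theta+\rho)^2\le\frac{25}{32}\cdot\frac{HM^2}{\alpha}\le\frac{\mu_{\min}}H\,\varepsilon(d).$$

If $\mathcal F=\mathcal S$, then $u$ is the orthogonal projection of $x$ onto $\mathcal U_P$. Thus $\|u\|_2\le\|x\|_2=\lambda\|c^E-\hat c\|_2$. ∎

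### A.2 Analysis of the Counterexamples

**Proof of Proposition 4.1.** Let $\mathcal S=\mathcal A=\{0,1\}$, $\gamma=\frac12$ and $\alpha=\lambda=1$. Define $P_t(1|s,a)=ta$, and take $P=P_0$ and $P'=P_t$.

The functions $e_1=s-\frac12$ and $e_2=a-\frac12$ are orthonormal and orthogonal to the constants, and
$$\mathcal U_{P_t}=\operatorname{span}\{1,\ s-\tfrac t2a\}=\operatorname{span}\{1,\ e_1-\tfrac t2e_2\}.$$
Hence $\tan\theta=t/2$, and $\sin\theta\le t/2$.

Both families have $r'=c^E$, so $q=0$ and the expert is uniform. If $\hat\pi$ has log-odds $b(s)=\log\frac{\hat\pi(1|s)}{\hat\pi(0|s)}$ in the target, then (7) gives
$$\ell_{P'}=\sum_s\mu_{P'}(s)\log\cosh\frac{b(s)}2 .$$
Write $\hat V$ for the target fixed point $V_{\hat q}$.

*(i)* Let $\mu_0$ be uniform, $c^E=0$ and $\hat c(s,a)=s$. The hard constraint holds, and every $\lambda\ge0$ is an optimal multiplier. We have $\mathcal F=\mathcal S$. Since $\mu(s)\ge(1-\gamma)\mu_0(s)$, we may take $\mu_{\min}=\frac14$, so $\eta=\frac1{16}$.

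Here $x=-s\in\mathcal U_P$, so Lemma 4.3 with $y=0$ gives $\ell_P=0$. Also $d_1=\operatorname{dist}(e_1,\mathcal U_{P'})=\sin\theta$. Thus $\varepsilon(d_1)=16\sin^4\theta\le t^4$.

Transitions do not depend on $s$, so the fixed-point equation gives $\hat V(1)-\hat V(0)=-1$. Hence $b(s)=-t/2$ in both states, and $\ell_{P'}=\log\cosh(t/4)$.

*(ii)* Start in state $0$, and let $c^E(s,a)=s$ and $\hat c(s,a)=s+sa$. Then $\mathcal F=\{0\}$, and we may take $\mu_{\min}=\frac12$. So $\eta=\frac18$ and $\varepsilon(d)\le2d^2t^2$.

The error $x=-sa$ vanishes at the only state the source visits, so Lemma 4.3 with $y=x$ gives $\ell_P=0$. In the target, $\mu_{P'}(1)=\gamma t/2=t/4$. The two states have the same transitions and $\hat q(1,\cdot)\le\hat q(0,\cdot)$, so $\hat V(1)\le\hat V(0)$. Therefore
$$b(1)=-1+\tfrac t2\big(\hat V(1)-\hat V(0)\big)\le-1,$$
which gives $\ell_{P'}\ge\frac t4\log\cosh\frac12$. ∎

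### A.3 Theoretical Results on Sample Complexity

**Proof of Proposition 5.1.** We hold the value function fixed, following Metelli et al. (2021, Theorem 3.1). Let $Q$ and $V$ be the optimal value functions of $r+\Delta r$ under $P$, and set
$$\widehat{\Delta r}=\Delta r+\gamma(P-\hat P)V.$$
Then $r+\widehat{\Delta r}+\gamma\hat PV=Q$ and $V=\max_aQ$. So $Q$ is also the optimal action-value function of $r+\widehat{\Delta r}$ under $\hat P$. Every observed expert action maximizes $Q$, and hence $\widehat{\Delta r}$ is feasible for $(\hat P,\hat\pi^E)$.

Hoeffding's inequality states that an average of $N$ independent variables in $[-m,m]$ deviates from its mean by more than $m\sqrt{2L/N}$ with probability at most $2e^{-L}$. Apply it at each pair with $m=2R_{\max}H$. Outside an event of probability at most $2SAe^{-L}\le\delta$,
$$\|\widehat{\Delta r}-\Delta r\|_\infty\le2\gamma R_{\max}H\sqrt{2L/N}=(1-\gamma)\varepsilon_K .$$

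Finally, (6) says that $N=BL$, where $B=8\gamma^2R_{\max}^2H^4/\varepsilon_K^2$. Thus $L=\log(12SAB^2/\delta)+2\log L$. Since $2\log L\le3L/4$, we conclude that $SAN\le4SAB\log(12SAB^2/\delta)$. ∎
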